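# Fixed Structure Automata with Disagreeing Teachers: A Memory Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract—** An automaton with a fixed set of actions faces $n$ independent, stationary teachers who need not agree. A rule names the correct action from the empirical distribution of the teachers' penalty probabilities, and this action is to be learned whenever the rule holds with a fixed margin. We prove a dichotomy. If the rule is determined by the marginal distributions for the separate actions, a stochastic automaton learns it with a number of states independent of $n$. Every other rule, including majority preference, requires $\Theta(n)$ states at all sufficiently small margins, however much time is allowed. If reliable teachers favor the correct action by at least $\delta$, the critical fraction of arbitrary teachers for bounded memory is $1/(\lfloor 1/\delta\rfloor+1)$. For rules of the first kind, outside a discrete set of margins, bounded memory and bounded time are attainable together exactly when means and variances suffice. When $j\ge3$ moments are needed, the best time for bounded-memory automata that observe only the number of penalties is $\exp(\Theta(n^{1-2/j}))$.

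## I. Introduction

Tsetlin's automata [1] learn to prefer the better action using a fixed, finite set of states. Koditschek and Narendra [2] placed such an automaton before $n$ teachers, each of whom approves or disapproves of every action taken. They found that the most expedient threshold strategy switches only on unanimous disapproval, that each new teacher improves it, and that the improvement is usually paid for in speed. They also suggested that vector inputs should allow new kinds of memory schemes.

Conflicting advice was one motivation for [2], but the analysis there assumes that all teachers rank the actions alike. Later work on variable structure automata [3] admits disagreement by calling an action best when its total penalty probability is least. This is only one way to settle a disagreement. One might follow the majority, compare median marks, or try to disregard a minority of incompetent teachers.

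We remove the agreement postulate and ask three questions. Which ways of settling a disagreement can be learned by an automaton whose size does not grow with $n$? How many dissenting teachers can such an automaton tolerate? And, to return to a question of [2], must more teachers make learning slower?

The answers depend on whether it matters *which* teacher gave which marks. If it does not, a bounded number of states suffices. If it does, the automaton needs, up to a constant factor, enough states to store the name of a teacher. Among the rules defined below there is no intermediate case. For rules of the first kind, the speed depends on how many moments of the marks are needed.

Finite-memory inference goes back to Hellman and Cover [4] and is surveyed in [5]. The closest precedent for our memory bound is the linear lower bound for uniformity testing of Berg, Ordentlich, and Shayevitz [6]. They match the $m$ stationary equations of an $m$-state machine instead of its $m^2$ transition probabilities, and we use the same economy. Their argument relies on linear dependence on the unknown distribution, which is absent here. Borsuk–Ulam arguments give related lower bounds on the sign-rank of the gap Hamming problem [7], [8], using an antipodal symmetry that a general rule lacks. We use instead Gromov's waist inequality [9], [10].

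## II. The Problem

There are $r\ge2$ actions, with $r$ fixed. Teacher $E_i$ is described by a vector $c_i\in[0,1]^r$. When action $a$ is performed, $E_i$ returns a penalty $\beta_i=1$ with probability $c_{ia}$, and $\beta_i=0$ otherwise, independently of the other teachers and of the past. We call $c=(c_1,\dots,c_n)$ a *panel*, and $(c_{1a},\dots,c_{na})$ its *column* for action $a$.

An automaton has $m$ states. In state $s$ it performs an action $a(s)$, observes $\beta\in\{0,1\}^n$, and moves to $s'$ with probability $F^\beta(s,s')$. These probabilities may depend on $n$, but not on time or on the unknown panel. The states form a Markov chain with matrix
$$P_c(s,s')=E[F^\beta(s,s')\mid a(s)].$$
Row $s$ depends only on the column for $a(s)$. A *counting automaton* is one for which $F^\beta$ depends only on $S=\sum_i\beta_i$. The $\mathscr S$ strategies of [2] are of this kind.

A *profile* is a probability distribution on $[0,1]^r$. The profile of a panel is the empirical distribution of its vectors $c_i$. The distance between two profiles is the least value of $E\|x-x'\|_\infty$ over all couplings. This makes the profiles a compact metric space. Replacing $k$ teachers moves a panel's profile by at most $k/n$.

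A *rule* is a family of disjoint open sets of profiles $U_1,\dots,U_r$, at least two of them nonempty. Action $a$ is correct on $U_a$. For two actions, for example, majority rule has $U_1=\{\nu:\nu(x_1<x_2)>1/2\}$.

For a margin $\gamma>0$, let $U_a^\gamma$ consist of the profiles at distance at least $\gamma$ from the complement of $U_a$. These sets are disjoint and compact. We call any family $V_1,\dots,V_r$ of disjoint compact sets of profiles a *task*. A panel is *admissible* if its profile lies in one of them.

We use two measures of performance. Each is required for every admissible panel of size $n$ and every initial state.

1. The automaton is *expedient* if its limiting expected frequency of the correct action exceeds $1/2$.
2. It *learns within time $T$ with error $\varepsilon$* if the expected fraction of incorrect actions in the first $T$ steps is at most $\varepsilon$.

We always take $0<\varepsilon<1/2$, so the second property implies the first. Asymptotic statements refer to $n\to\infty$ with the task and $\varepsilon$ fixed. Proofs are in the Appendix, whose propositions and corollaries are cited as P.1, C.1, and so on.

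## III. The Environment with Dissenting Teachers

The simplest departure from agreement already shows the general pattern. Fix $0<\delta\le1$. Call $E_i$ *reliable* for action $a$ if $c_{ib}\ge c_{ia}+\delta$ for all $b\ne a$. Suppose that all but at most $\eta n$ teachers are reliable for the correct action, where $\eta<1/2$. The others have arbitrary penalty probabilities.

### A. A Simple Strategy

Take two actions. Switching only on unanimous disapproval now fails, since one teacher who never penalizes the incorrect action traps the automaton there.

A better two-state strategy switches with probability $(S+1)/(n+2)$. Its limiting odds for action 1 are
$$\frac{1+\sum_i c_{i2}}{1+\sum_i c_{i1}},$$
so it is expedient whenever $\eta<\delta/(1+\delta)$.

### B. The Critical Fraction

Let $\delta=1/2$, and consider a panel with three kinds of teachers.

| Fraction of panel | $c_{i1}$ | $c_{i2}$ |
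|---|---|---|
| $1/3$ | $0$ | $1/2$ |
| $1/3$ | $1/2$ | $1$ |
| $1/3$ | $1$ | $0$ |

Two thirds of the teachers are reliable for action 1, yet the two columns contain the same numbers. This is a form of Condorcet's cycle, and it plainly defeats a counting automaton.

A general automaton sees who said what, and may use a different function of $\beta$ in every state. With a bounded number of states, this freedom turns out not to raise the critical fraction. Put $q=\lfloor1/\delta\rfloor+1$. For any number of actions, C.1 establishes the following.

*If $\eta<1/q$, a bounded number of states suffices for learning. If $1/q<\eta<1/2$, then $O(n)$ states suffice, and every expedient automaton has*
$$m>\frac{(\eta-1/q)^3}{13^3r^4q^2}\,n. \tag{1}$$

For $\delta=0.4$, the two-state strategy is guaranteed to work below $\eta=2/7$. Bounded memory works below $1/3$, and linear memory works below $1/2$.

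## IV. General Rules

### A. Grading Rules

A profile has $r$ marginals, one for each action. They record which marks each action receives, but not who gives them. We call a rule a *grading rule* if no two profiles with different correct actions have the same marginals. Least mean penalty and least median penalty are examples. The contrast between grading and ranking is familiar in social choice [11].

### B. The Central Result

P.3–P.5 prove the following dichotomy.

*i) A grading rule can be learned, at every fixed margin and error, with a number of states independent of $n$.*

*ii) For any other rule there is $\gamma_0>0$ such that, at each margin $\gamma\le\gamma_0$, every expedient automaton has $\Omega(n)$ states. Conversely, $O(n)$ states suffice to learn the rule in bounded time.*

The lower bound places no restriction on time or on the transition probabilities. By C.2, case ii) includes every rule that depends only on the teachers' rankings of the actions. Thus the majority, plurality, Borda, and Condorcet rules all require linear memory at small margins.

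### C. The Reason for the Lower Bound

The discounted frequencies of an action, from the $m$ possible initial states, form a vector in $\mathbb R^m$. This vector is determined by one equation per state, and each equation involves only one column of the panel. Hence the panels with a given vector form a Cartesian product of sets of columns.

When $m$ is small compared with $n$, the waist inequality supplies one such product in which every factor comes close to most columns with the prescribed marginal. The columns can therefore be coupled in any way we please, and then moved into the product by replacing a few teachers. Profiles with equal marginals thus lead to identical behavior.

## V. Rate of Convergence

For a grading rule, let $j(\gamma)$ be the least $j\ge1$ such that the first $j$ moments of the marginals determine the correct action at margin $\gamma$. It is finite by P.5, and it is nonincreasing in $\gamma$. Call $\gamma$ *regular* if $j(\gamma')=j(\gamma)$ for some $\gamma'>\gamma$. The irregular margins can accumulate only at zero.

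Write $j=j(\gamma)$. For large $n$, P.5, P.7, and P.8 give the following.

*i) If $j\le2$, a counting automaton learns with bounded memory in bounded time.*

*ii) If $j\ge3$, a counting automaton with bounded memory learns within time $\exp(O(n^{1-2/j}))$. If $\gamma$ is regular, every counting automaton with a fixed number of states needs time $\exp(\Omega(n^{1-2/j}))$.*

*iii) If $j\ge3$ and $\gamma$ is regular, every automaton with a fixed number of states needs time at least $n^\alpha$. Here $\alpha>0$ depends only on the rule and the margin.*

At a regular margin, then, more teachers necessarily slow a bounded automaton exactly when means and variances do not suffice.

All the exponents $1/3,1/2,3/5,\dots$ occur, since the rule of least $j$th moment has $j(\gamma)=j$ for small $\gamma$. No finite set of moments determines a median, so the median rule has $j(\gamma)\to\infty$ as $\gamma\to0$.

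## VI. Conclusion

Agreement among teachers is not needed for learning with bounded memory. What is needed is that the correct action be determined by the marks each action receives, without reference to who gave them. Any robust dependence on more than this costs a number of states proportional to the number of teachers.

Three matters remain open. We have not settled the endpoint $\eta=1/q$. For automata that do more than count, our time bound is only polynomial, and we do not know whether the exponential bound extends to them. Finally, our constructions are stochastic, and we do not know whether deterministic automata can match them.

## Appendix

Let $1_a$ be the indicator of the states that perform action $a$. For $0<\rho<1$, the discounted frequency of $a$ is
$$h_c=\rho\sum_{t\ge0}(1-\rho)^tP_c^t1_a .$$
It is continuous in $c$, and it is the unique solution of
$$h=\rho1_a+(1-\rho)P_ch. \tag{2}$$

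For a given column we write $K(\theta)=\log Ee^{\theta S}$. We use Hoeffding's inequalities in the forms
$$Ee^{\theta(S-ES)}\le e^{n\theta^2/8},\qquad \Pr\{|S-ES|\ge x\}\le2e^{-2x^2/n}.$$

**Proposition 1:** If an automaton learns within time $T$ with error $\varepsilon$, its discounted frequency of incorrect actions is at most $\varepsilon(1+\rho T)$. If it is expedient, there is a $\rho$ for which this frequency is below $1/2$ for all admissible panels and initial states.

*Proof:* By the Markov property, each block of $T$ steps contains at most $\varepsilon T$ incorrect actions in expectation. Since $(1-\rho)^T\le1/(1+\rho T)$, the discounted frequency is at most
$$\frac{\varepsilon\rho T}{1-(1-\rho)^T}\le\varepsilon(1+\rho T).$$

Now suppose the automaton is expedient. Each admissible panel has a horizon at which the error is below $1/2$ from every state. By continuity, the same horizon serves for nearby admissible panels. The admissible panels form a compact set, so finitely many horizons cover them, and a common multiple $T$ serves for all. By compactness again, the largest error at horizon $T$ is below $1/2$. Take $\rho$ small. ∎

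The next proof uses Gromov's Gaussian waist inequality [9], in the form given in [10, Theorem 1.1]. Let $\Gamma_N$ be the standard Gaussian measure and $B^N$ the closed Euclidean unit ball in $\mathbb R^N$.

*If $1\le m\le N$ and $H:\mathbb R^N\to\mathbb R^m$ is continuous, there is $v\in\mathbb R^m$ such that*
$$\Gamma_N(H^{-1}(v)+RB^N)\ge\Gamma_m(RB^m)\quad\text{for all }R>0. \tag{3}$$

**Proposition 2:** Fix an $m$-state automaton, an action, and $\rho$. Let $\mu_1,\dots,\mu_r$ be distributions on $[0,1]$, each supported on at most $q$ points. There is $v\in\mathbb R^m$ with the following property. Draw $n$ teachers independently from *any* profile with these marginals. With probability at least $1/2$, one can replace at most
$$12(r^4q^2n^2m)^{1/3} \tag{4}$$
of them to obtain a panel $c$ with $h_c=v$.

*Proof:* If $m>rn$, then (4) exceeds $n$ and the claim is trivial. Assume $m\le rn$, and put
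$$R^2=4rm,\qquad w=(rm/(qn))^{1/3}.$$
Let $G_b$ be a nondecreasing step function, with fewer than $q$ jumps, that carries $\Gamma_1$ to $\mu_b$. Let $Q_b(z)$ be the average of $G_b$ over $[z-w,z+w]$. Then $Q_b$ is continuous, and it equals $G_b$ at points farther than $w$ from every jump.

*i) A large product set.* For $z\in\mathbb R^{n\times r}$, let $Q(z)$ be the panel with entries $Q_b(z_{ib})$. Apply (3) to $H(z)=h_{Q(z)}$, and let $Z=H^{-1}(v)$.

A point belongs to $Z$ exactly when $v$ satisfies (2). With $v$ fixed, the equation for state $s$ involves only column $a(s)$ of $z$. Hence
$$Z=Z_1\times\cdots\times Z_r,\qquad Z_b\subseteq\mathbb R^n .$$
Markov's inequality gives $\Gamma_m(RB^m)\ge1-m/R^2$. Projecting onto column $b$, we obtain
$$\Gamma_n(Z_b+RB^n)\ge1-\frac1{4r}. \tag{5}$$

*ii) An arbitrary coupling.* Let $x_1,\dots,x_n$ be the sampled teachers. Given them, draw the $z_{ib}$ independently from $\Gamma_1$ conditioned on $G_b(z_{ib})=x_{ib}$. The columns of $z$ may be dependent, but each has law $\Gamma_n$. By (5) and a union bound, with probability at least $3/4$ there is $y\in Z$ each of whose columns is within $R$ of the corresponding column of $z$. Set $c=Q(y)$, so that $h_c=v$.

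*iii) The number of replacements.* At most $rR^2/w^2$ entries have $|y_{ib}-z_{ib}|\ge w$. The expected number of entries $z_{ib}$ within $2w$ of a jump of $G_b$ is at most $4wrnq/\sqrt{2\pi}\le2rnqw$. With probability at least $3/4$, there are at most $8rnqw$ such entries.

Every other entry satisfies $Q_b(y_{ib})=G_b(z_{ib})=x_{ib}$. Thus, with probability at least $1/2$, at most $4r^2m/w^2+8rnqw$ teachers have changed. This number equals (4). ∎

**Proposition 3:** If a rule is not a grading rule, there is $\gamma_0>0$ such that expedience at any margin $\gamma\le\gamma_0$ requires $m=\Omega(n)$.

*Proof:* Choose $\nu\in U_a$ and $\nu'\in U_b$, with $a\ne b$, having the same marginals. Choose $\gamma_0$ so that they lie in $U_a^{4\gamma_0}$ and $U_b^{4\gamma_0}$. Round each coordinate down to a multiple of $\gamma_0$. This moves each profile by at most $\gamma_0$. The marginals remain equal, and they now have at most $q=1+\lfloor1/\gamma_0\rfloor$ atoms.

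Given an expedient automaton, take $\rho$ from P.1 and apply P.2 to action $a$. For large $n$, a sample from either rounded profile lies within $\gamma_0$ of that profile with probability at least $3/4$.

If (4) were at most $\gamma_0n$, we would obtain panels $c,c'$ with profiles in $U_a^{\gamma_0}$ and $U_b^{\gamma_0}$ and with $h_c=h_{c'}$. But P.1 gives $h_c>1/2>h_{c'}$ in every coordinate. Therefore $m>\gamma_0^3n/(12^3r^4q^2)$. ∎

For the constructions, define a *test* to be a finite automaton with a start state that eventually announces an action.

**Proposition 4:** i) Suppose that, on every admissible panel, a test announces an action within expected time $\tau\ge1$ from any state, and errs with probability at most $\varepsilon/4$ from its start state. Adding $r$ states gives an automaton that learns within time $\lceil10\tau/\varepsilon^2\rceil$ with error $\varepsilon$.

ii) Every task can be learned with $O(n)$ states in bounded time.

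*Proof:* i) On announcing $a$, enter a holding state that performs $a$ and restarts the test with probability $p=\varepsilon/(4\tau)$ at each step.

The expected time before the first restart is at most $\tau+1/p\le5\tau/\varepsilon$. The expected number of restarts in $T$ steps is at most $pT$. Each restart contributes at most $\tau+\varepsilon/(4p)=2\tau$ incorrect actions in expectation. The total is at most $5\tau/\varepsilon+\varepsilon T/2$, which is at most $\varepsilon T$ for the stated $T$.

ii) Choose a teacher uniformly at random and store its index. Perform each action $L$ times, and record that teacher's $r$ penalty frequencies. Repeat this $L$ times, keeping the frequency vectors but discarding old indices.

The frequency vectors have expected error at most $r/\sqrt L$. Empirical distributions on the cube converge uniformly over the underlying law, as one sees by rounding to a finite grid. Hence the empirical distribution of the recorded vectors tends in probability to the panel's profile as $L\to\infty$, uniformly in $n$ and $c$.

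Announce the action whose set $V_a$ is nearest. These sets are a positive distance apart, so a fixed $L$ gives error at most $\varepsilon/4$. The test stores one index and a bounded amount of other data, and it runs for a bounded time. Apply i). ∎

**Proposition 5:** Suppose the marginals determine the correct action of a task. Then their first $j$ moments do so for some finite $j$. For any such $j$ and large $n$, a counting automaton with $O(1)$ states learns the task. Its time is $O(1)$ if $j\le2$, and $\exp(O(n^{1-2/j}))$ otherwise.

The finitely many smaller values of $n$ are covered by P.4.

*Proof: i) Reduction to comparisons.* For $a\ne b$, the pairs in $V_a\times V_b$ whose marginals agree in $j$ moments form a decreasing sequence of compact sets. Moments determine a distribution on $[0,1]$, so the intersection is empty. Hence one of these sets is empty.

For a column, put $\kappa_l=K^{(l)}(0)/n$. This is the average over the teachers of a polynomial $g_l(c_{ia})$, where $g_1(x)=x$ and $g_{l+1}=x(1-x)g_l'$. Since $g_l$ has degree $l$, the numbers $\kappa_1,\dots,\kappa_j$ determine the first $j$ moments. By compactness, it suffices to estimate them, for every action, to a fixed accuracy.

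Rounding $S/n$ estimates $\kappa_1$. For $2\le l\le j$ we construct a procedure that compares $\kappa_l$ with a given number $u$. Given $\zeta,\varepsilon'>0$, it will err with probability at most $\varepsilon'$ whenever $|\kappa_l-u|\ge\zeta$. Running it for $u$ on a fixed finite grid gives the required estimate.

*ii) Isolating a cumulant.* For constants $A,B\ge1$, put
$$\theta=An^{-1/l},\qquad\Lambda=n\theta^2\ge1,\qquad W=Bn\theta .$$
An $l$th difference annihilates polynomials of degree below $l$. Taylor's formula therefore gives, uniformly in the column,
$$\sum_{k=0}^l(-1)^k\binom lkK(-k\theta)=n\theta^l\kappa_l+O(n\theta^{l+1})=A^l\kappa_l+o(1). \tag{6}$$

*iii) The coins.* Let $[x]\in[0,W)$ be the residue of $x$ modulo $W$. Observe one count $S_0$, and store a shift $y\in\{0,W/2\}$ for which $[S_0-y]\in[W/4,3W/4]$.

Except with probability $2e^{-B^2\Lambda/32}$, we have $|S_0-ES|<W/8$. In that case some $y_0\equiv y\pmod W$ satisfies $W/8<ES-y_0<7W/8$. Assume this from now on.

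To toss coin $k$, observe a new count $S$ and succeed with probability $e^{-k\theta[S-y]}$. Let $p_k$ be its overall probability of success, and put
$$\tilde p_k=Ee^{-k\theta(S-y_0)}=e^{k\theta y_0+K(-k\theta)}.$$
Jensen's inequality gives $\tilde p_k\ge e^{-lB\Lambda}$. The integrands defining $p_k$ and $\tilde p_k$ agree when $|S-ES|<W/8$. On the complementary event, use $y_0<ES$ together with the Cauchy–Schwarz and Hoeffding inequalities. This gives
$$|p_k-\tilde p_k|\le2e^{-B^2\Lambda/32}+\sqrt2\,e^{-B^2\Lambda/64+l^2\Lambda/4}.$$
Consequently,
$$|p_k/\tilde p_k-1|\le4\exp\{\Lambda(lB+l^2/4-B^2/64)\}.$$
Choose $B$, independently of $A$ and $n$, so that $|\log(p_k/\tilde p_k)|\le2^{-l}$ and $2e^{-B^2/32}\le\varepsilon'/2$.

*iv) A race.* We compare two small probabilities by a race, a device used by Freivalds [12]. In each round, select the side "even" or "odd" with probabilities in the ratio $1:e^{A^lu}$. For each $k$ of the selected parity, toss coin $k$ exactly $\binom lk$ times. If all these tosses succeed, that side wins. Otherwise begin a new round.

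The log odds in favor of "even" are
$$\sum_k(-1)^k\binom lk\log p_k-A^lu .$$
The terms $k\theta y_0$ cancel because $l\ge2$. By (6), for large $n$ these log odds are within $2$ of $A^l(\kappa_l-u)$. A large fixed $A$ therefore gives the required comparison.

The procedure stores only the shift, the side, and its position in the round. Every toss succeeds with probability at least $e^{-lB\Lambda}$, whatever the shift and the panel. The expected duration from any state is thus $\exp(O(n^{1-2/l}))$, which is bounded when $l=2$. Apply P.4 i). ∎

**Proposition 6:** Let $\gamma$ be a regular margin of a grading rule, with $j=j(\gamma)\ge3$. There are finitely supported profiles $\nu,\nu'$, interior to $U_a^\gamma$ and $U_b^\gamma$ for some $a\ne b$, whose marginals agree in the first $j-1$ moments. Both give positive mass to $(1/2,\dots,1/2)$.

*Proof:* Regularity supplies a pair with matching moments at some margin $\gamma'>\gamma$. Divide the cube into small boxes. By Carathéodory's theorem, the part of each profile in a box can be replaced by finitely many atoms in the closed box, with the same mass and the same first $j-1$ marginal moments. Then mix both profiles with the same small mass at $(1/2,\dots,1/2)$. Each profile can be made to move by less than $\gamma'-\gamma$. ∎

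Moment matching is known to make sums of independent Bernoulli variables close in total variation [13]. The next proof needs a multiplicative comparison that extends into the tails. It uses the following local limit theorem (see [14]). If such a sum has mean $M$ and variance $\sigma^2>0$, then for every integer $k$,
$$\left|\sigma\Pr\{S=k\}-\frac{e^{-(k-M)^2/(2\sigma^2)}}{\sqrt{2\pi}}\right|\le\frac C\sigma, \tag{7}$$
where $C$ is an absolute constant.

**Proposition 7:** Under the hypotheses of P.6, for each fixed $m$, an $m$-state counting automaton needs time $\exp(\Omega(n^{1-2/j}))$.

*Proof:* Choose $\rho_0\in(0,1)$ with $\varepsilon_1=\varepsilon(1+\rho_0)<1/2$. Choose $\omega>0$ with $e^{2m\omega}<(1-\varepsilon_1)/\varepsilon_1$. Round the masses of $\nu,\nu'$ to multiples of $1/n$. The resulting panels $c,c'$ are admissible for large $n$.

*i) Comparing the counts.* Fix an action. Let $K,\tilde K$ belong to its two columns, and put $\Delta=\tilde K-K$. Moment matching gives $\Delta(0)=0$ and $\Delta^{(l)}(0)=O(1)$ for $1\le l<j$. On $[-1,1]$ we have $\Delta^{(j)}=O(n)$. The teachers at $1/2$ ensure that $K'',\tilde K''\ge\sigma_0n$ there, for a constant $\sigma_0>0$.

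Put $\theta_0=An^{-1/j}$, with $A>0$ a sufficiently small constant. Since $j\ge3$, Taylor's formula gives, for large $n$ and uniformly in $|\theta|\le\theta_0$,
$$|\Delta(\theta)|\le\omega/2,\qquad\Delta'(\theta)=o(\sqrt n),\qquad\Delta''(\theta)=o(n). \tag{8}$$

Every integer $k$ with $|k-K'(0)|\le\sigma_0n\theta_0$ equals $K'(\theta)$ for some $|\theta|\le\theta_0$. Exponential tilting gives
$$\Pr\{S=k\}=e^{K(\theta)-\theta k}\Pr\nolimits_\theta\{S=k\}.$$
Under the tilted law, $S$ is again a sum of independent Bernoulli variables, with mean $K'(\theta)$ and variance $K''(\theta)$. Tilt both columns by this same $\theta$. By (7) and (8), the two tilted probabilities of $k$ have ratio $1+o(1)$. The original probabilities are therefore within a factor $e^\omega$ for large $n$.

By Hoeffding's inequality, all remaining counts have total probability at most $\xi=2\exp(-\sigma_0^2n\theta_0^2)$ under either column. The constants can be chosen to serve for all actions. Hence, entry by entry,
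$$P_{c'}\le e^\omega P_c+\xi,\qquad P_c\le e^\omega P_{c'}+\xi. \tag{9}$$

*ii) Comparing the chains.* We use a perturbation argument of the kind in [15]. Suppose the automaton learns within time $T$, and put $\rho=\rho_0/T$. Form the chain
$$\hat P_c(s,s')=(1-\rho)P_c(s,s')+\rho/m .$$
Its stationary frequency of action $a$ is the average of the coordinates of $h_c$. By P.1, this frequency is at least $1-\varepsilon_1$ for $c$, and at most $\varepsilon_1$ for $c'$.

If $\xi\le\omega\rho/m$, then (9) puts corresponding entries of $\hat P_c$ and $\hat P_{c'}$ within a factor $e^\omega$. By the Markov chain tree theorem, the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of their $m-1$ transition probabilities. The two stationary distributions would then be within a factor $e^{2m\omega}$, contrary to the choice of $\omega$.

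Therefore $T>\omega\rho_0/(m\xi)=\exp(\Omega(n^{1-2/j}))$. ∎

The last proposition uses the replacement method of Mossel, O'Donnell, and Oleszkiewicz [16], with a regularity argument of the kind in [17].

**Proposition 8:** Under the hypotheses of P.6, there is $\alpha>0$ such that, for each fixed $m$ and large $n$, every $m$-state automaton needs time at least $n^\alpha$.

*Proof:* Fix an action, and let $\mu,\mu'$ be the corresponding marginals of $\nu,\nu'$. They have a common mean $p\in(0,1)$ and a common variance $\lambda_0p(1-p)$. The atom at $1/2$ implies $\lambda_0<1$. Fix $\lambda\in(\lambda_0,1)$.

*i) Removing influential teachers.* Regard $F^\beta$ as a vector in $[0,1]^D$, where $D=m^2$. Expand it in the orthonormal basis for independent Bernoulli$(p)$ inputs:
$$F^\beta=\sum_I\phi_I\prod_{i\in I}\frac{\beta_i-p}{\sqrt{p(1-p)}} .$$
Put
$$N=\sum_I\lambda^{|I|}|\phi_I|^2\le D,\qquad J_i=\sum_{I\ni i}\lambda^{|I|-1}|\phi_I|^2 .$$
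Fixing $\beta_i$ at a random Bernoulli$(p)$ value increases $N$ by $(1-\lambda)J_i$ on average.

As long as some $J_i>n^{-1/2}$, fix $\beta_i$ at a value giving at least this increase, and expand the restricted function. The process stops after $O(\sqrt n)$ steps. At that point every $J_i\le n^{-1/2}$, and
$$\sum_iJ_i\le D\sup_{k\ge1}k\lambda^{k-1}=O(1).$$
A response is fixed by giving that teacher penalty probability $0$ or $1$.

*ii) Replacement.* Let $y$ be a column with these fixed entries and with its other entries drawn independently from $\mu$. Define $y'$ likewise from $\mu'$. With $X_i=(y_i-p)/\sqrt{p(1-p)}$ for the free entries, we have
$$f(y):=E[F^\beta\mid y]=\sum_I\phi_I\prod_{i\in I}X_i .$$

The general hypercontractivity theorem [18, Chapter 10] concerns products of finite probability spaces whose atoms have mass at least $\pi_0$. It states that $\|T_ug\|_t\le\|g\|_2$ for $t>2$ and $0\le u\le(t-1)^{-1/2}\pi_0^{1/2-1/t}$. Here $T_u$ multiplies the part of $g$ of degree $k$ by $u^k$.

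The bound on $u$ tends to $1$ as $t\to2$. We may therefore fix $t\in(2,3]$ so that $\lambda_0/u^2\le\lambda$ for a permitted $u$. This $t$ depends only on $\nu,\nu'$, and can be chosen to serve for all actions. It follows that
$$\Big\|\sum_Ig_I\prod_{i\in I}X_i\Big\|_t^2\le\sum_I\lambda^{|I|}g_I^2 \tag{10}$$
whenever each entry is drawn independently from either $\mu$ or $\mu'$.

Put $\zeta=n^{-(t-2)/16}$. Let $\chi:\mathbb R^D\to\mathbb R$ have second and third derivatives bounded by $O(\zeta^{-3})$. Its second-order Taylor remainder for an increment $z$ is $O(\zeta^{-3}\min(|z|^2,|z|^3))=O(\zeta^{-3}|z|^t)$.

Replace the free entries of $y$ by those of $y'$ one at a time. At step $i$, write $f=f_0+X_if_1$, where $f_0,f_1$ are independent of the bounded variable $X_i$. The Taylor terms through order two have equal expectations under $\mu$ and $\mu'$. By (10), $E|f_1|^t=O(J_i^{t/2})$. Hence
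$$|E\chi(f(y))-E\chi(f(y'))|=O\Big(\zeta^{-3}\sum_iJ_i^{t/2}\Big)=O(\zeta^{-3}n^{-(t-2)/4})=o(1). \tag{11}$$

Take a smooth partition of unity $\{\chi_k\}$ on a grid of mesh $\zeta$, with bounded overlap and supports of diameter $O(\zeta)$. Only $O(\zeta^{-D})$ supports meet $[0,1]^D$. Applying (11) to $\sum_k\pm\chi_k$, with suitable signs, gives
$$\sum_k\min\{E\chi_k(f(y)),\,E\chi_k(f(y'))\}=1-o(1).$$
Thus some set $Y$ of diameter $O(\zeta)$ contains each of $f(y)$ and $f(y')$ with probability $\Omega(\zeta^D)$.

*iii) Assembling the panels.* By the bounded differences inequality, a random point of a product space with at most $n$ coordinates lies, with probability $1-o(1)$, within Hamming distance $O(\sqrt{n\log n})$ of any given set of measure at least $n^{-O(1)}$.

Sample a panel from $\nu$ and apply this fact to each column. After $O(\sqrt{n\log n})$ changes, including the entries fixed in i), every column has its value of $f$ in the set $Y$ chosen for that action. Do the same for $\nu'$. For large $n$ we obtain admissible panels $c,c'$ with different correct actions, whose transition matrices differ by $O(\zeta)$ in every entry.

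The two runs can be coupled to agree for $T$ steps with probability $1-O(T\zeta)$. Their expected frequencies of action $a$ must differ by at least $1-2\varepsilon$. Hence $T=\Omega(1/\zeta)$, and we may take $\alpha=(t-2)/17$. ∎

**Corollary 1:** In the setting of Section III, $O(1)$ states suffice if $\eta<1/q$. If $1/q<\eta<1/2$, then $O(n)$ states suffice and expedience requires (1).

*Proof:* Let $V_a$ consist of the profiles giving mass at least $1-\eta$ to the closed set of teachers reliable for $a$. These sets are compact, and they are disjoint because $\eta<1/2$. P.4 gives the linear upper bound.

*i) $\eta<1/q$.* The function $\psi(x)=\lfloor x/\delta\rfloor$ takes values in $\{0,\dots,q-1\}$. For $\nu\in V_a$ and $b\ne a$,
$$\int(\psi(x_b)-\psi(x_a))\,d\nu\ge(1-\eta)-\eta(q-1)>0 .$$
By symmetry, the same integral is negative on $V_b$. It depends only on the marginals, so P.5 applies.

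*ii) $\eta>1/q$.* Let $\ell$ be uniform on $\{0,\dots,q-1\}$, and let $\nu$ be the law of
$$\big(\ell\delta,\ ((\ell+1)\bmod q)\delta,\ 1,\dots,1\big).$$
Obtain $\nu'$ by exchanging the first two coordinates. The two profiles have the same marginals.

A teacher drawn from $\nu$ is reliable for action 1 unless $\ell=q-1$. By Chebyshev's inequality, a sample contains at most $n/q+\sqrt n$ such exceptions with probability at least $3/4$. The same holds for $\nu'$ and action 2.

Suppose that $\eta n\ge n/q+13(r^4q^2n^2m)^{1/3}$. Since $\sqrt n\le(r^4q^2n^2m)^{1/3}$, P.2 then gives, for every $\rho$, two admissible panels with different correct actions and the same discounted frequencies of action 1. By P.1 the automaton is not expedient. Rearranging the opposite inequality gives (1). ∎

**Corollary 2:** Suppose membership in each $U_a$ depends only on the distribution of the teachers' rankings of the actions. Then the rule requires $\Theta(n)$ states at all sufficiently small margins.

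*Proof:* By P.3 and P.4, it suffices to show that every nonempty $U_a$ contains a profile whose marginals are all uniform.

Take $\nu\in U_a$. By openness, we may assume that ties have probability zero. Let $\sigma(b)\in\{1,\dots,r\}$ be the rank of coordinate $b$ in a teacher drawn from $\nu$. Let $u$ be an independent uniform variable on $[0,1)$, and for small $w>0$ put
$$x_b=(u+w\sigma(b))\bmod1 .$$
Each $x_b$ is uniform, and $x$ has ranking $\sigma$ whenever $u<1-rw$.

The distribution of the ranking of $x$ is therefore that of $(1-rw)\nu+rw\nu''$, where $\nu''$ is the law of $x$ given $u\ge1-rw$. For small $w$ this mixture lies in $U_a$. Hence so does the law of $x$. ∎
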